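\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\Lim}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\skel}{\mathrm{skel}_2(\mathcal C)}

\begin{document}

\title{Almost Sure Limit Points of Misspecified Posteriors, with Application to Bayes Factors in Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Berk, a misspecified posterior concentrates on the densities that minimize the Kullback-Leibler divergence from the truth. When there are several minimizers, the theorem does not say how the posterior is shared among them, and exponential limits for Bayes factors give no information either.

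In this article we describe the almost sure limit points of the posterior for independent and identically distributed ($iid$) data. For every prior on a compact model with continuous log-likelihood, each limit point is carried by an exponential family of dimension at most two. Under conditions that allow infinite-dimensional parameters and sets of minimizers of any shape, the limit points of the posterior mean of the log-likelihood are exactly the closure of the two-dimensional skeleton of a convex set, the hull of the minimizing log-likelihoods. In particular, among finitely many tied models in general position, the posterior approaches every mixture of three infinitely often, and no mixture of four.

We deduce a necessary and sufficient condition for the $Q^*$ property of Walker, Damien and Lenk, which underlies an existing theory of Bayes factors for stochastic differential equations ($SDE$'s): the hull must have no face of dimension one or two. The property fails in regular models with one or two parameters, even correctly specified ones, and holds at the regular levels of exponential families with three or more. For $iid$ systems of autonomous $SDE$'s it holds exactly when the minimizing drift is unique.
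\end{abstract}

\section{Introduction}
\label{sec:intro}

In a comparison of drift functions or covariates for a system of stochastic differential equations ($SDE$'s), none of the candidates need be correct. \citet{MB} study this problem when the number $n$ of individuals grows and the time domain is bounded. If two models lie at Kullback-Leibler divergences $\delta_1$ and $\delta_2$ from the true density $f_0$, their conclusion for the Bayes factor $B_n$ is
\begin{equation}
n^{-1}\log B_n\rightarrow\delta_2-\delta_1\quad\mbox{almost surely}.
\label{eq:exponent}
\end{equation}
Their argument rests on the $Q^*$ property of \citet{WDL}. This requires that a posterior restricted to densities at divergence at least $\epsilon$ from $f_0$ have a predictive density whose divergence is asymptotically at least $\epsilon$.

Both the conclusion and the hypothesis lead to the question of what a posterior does when several densities are equally close to the truth. The limit (\ref{eq:exponent}) is uninformative if $\delta_1=\delta_2$. In the $Q^*$ property, the best densities of the restricted model form a whole level set of the divergence, so ties are the rule even if the original model is regular and correct. A proper mixture of tied densities is strictly closer to $f_0$ than its components. Hence $Q^*$ can hold only if the posterior eventually stops forming such mixtures.

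The question goes back to \citet{Berk}. He proved that the posterior concentrates on the set of minimizers, and gave a two-point example in which it oscillates for ever. Concentration has since been extended to nonparametric models and to dependent data (\citealp{KV}; \citealp{Shalizi}). \citet{YZ} and \citet{HM} show that at a given large sample size one of finitely many tied models typically takes nearly all the mass. For finite sample spaces, \citet{FLS} show that the posterior returns infinitely often to each minimizer. \citet{GvO} analyze predictive densities that outperform every member of the model. As far as we know, none of this work determines which \emph{mixtures} recur along a sample path. \citet{Mildner} records the limiting behaviour as an open problem already for finitely many minimizers, at least three in number, under a non-atomic prior.

We answer the question in terms of the closed convex hull $\C$ of the minimizing log-likelihoods. The posterior mean of the log-likelihood returns infinitely often to each face of $\C$ of dimension $0$, $1$ or $2$, and it has no limit points outside the closure of these faces (Theorem \ref{thm:main}). Within our assumptions the answer does not depend on the prior, on the dimension of the model, or on its singularities. The set of minimizers need not be finite or smooth. The bound of two on the dimension of a limit point needs only continuity of the log-likelihood (Theorem \ref{thm:universal}). We then characterize the $Q^*$ property (Theorem \ref{thm:Q}), and settle it for the $iid$ $SDE$ set-up (Theorem \ref{thm:sde}). The last result shows that the verification of $Q^*$ in Section 4.2.2 of \citet{MB} cannot be correct, although (\ref{eq:exponent}) remains true under our assumptions.

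The number two comes from the recurrence of planar random walks. For a prior with finitely many atoms the log posterior odds are a random walk, and the classical theory of \citet{CF} and \citet{DE} is available. For a general prior they are nonlinear functionals of an infinite-dimensional walk. Recurrence depends on their values to within a bounded error, which is far finer than a central limit theorem provides. We avoid expanding the marginal likelihood. Instead we sort the observations into finitely many stacks, as is customary in bandit problems. Given the stacks, the posterior is a function of a lattice walk. Brouwer's theorem then produces lattice points at which the posterior is suitably split, and a second moment argument shows that the walk visits them. The last step uses the lemma of \citet{KS}, as does the argument of \citet{FLS} for single minimizers.

Section \ref{sec:formal} sets out the problem, and Section \ref{sec:assumptions} contains the assumptions and two lemmas. The limit points are described in Section \ref{sec:general}, and the $Q^*$ property is treated in Section \ref{sec:Q}. Section \ref{sec:sde} specializes the theory to $SDE$'s, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. Proofs are collected in the supplement, whose sections carry the prefix ``S-''.

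\section{Formalization of the problem}
\label{sec:formal}

\subsection{The model and the posterior}

Let $X_1,X_2,\ldots$ be $iid$ with law $P$ and density $f_0$, and write $E$ for expectation under $P$. The model consists of densities $f_\theta$ of laws equivalent to $P$, indexed by a compact metric space $(\Theta,\varrho)$. A comparison of finitely many models is included by taking $\Theta$ to be their disjoint union. We put $\ell_\theta=\log(f_\theta/f_0)$ and assume throughout that $\theta\mapsto\ell_\theta(x)$ is continuous for every $x$.

The functions $Y_i:\theta\mapsto\ell_\theta(X_i)$ are $iid$ elements of $C(\Theta)$. Let $\Sigma\subset C(\Theta)$ be the support of their law, and let $L_n=Y_1+\cdots+Y_n$. For a probability measure $\nu$ on $\Theta$ and $h\in C(\Theta)$, define
\[
\nu^h(d\theta)=\frac{e^{h(\theta)}\nu(d\theta)}{\int e^h\,d\nu},
\qquad f_\nu=\int f_\theta\,\nu(d\theta).
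\]
For a prior $\pi$, the posterior is $\pi_n=\pi^{L_n}$, the predictive density is $\hat f_n=f_{\pi_n}$, and the Bayes factor against the truth is $I_n=\int e^{L_n}d\pi$. We denote by $\Lim$ the set of weak limit points of $(\pi_n)$. A measure $\nu$ is \emph{pure} if all $\theta$ in its support give the same law.

\subsection{The minimizers and their convex hull}

Under assumption (H1) below, $\theta\mapsto\ell_\theta$ is continuous into $L^2(P)$, whose inner product and norm we write as $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. Let
\[
\K(\theta)=\K(f_0,f_\theta)=-E\ell_\theta,\qquad
\delta=\min_\Theta\K,\qquad \Theta^*=\{\theta:\K(\theta)=\delta\}.
\]
The barycentre $m(\nu)=\int\ell_\theta\,\nu(d\theta)\in L^2(P)$ is continuous in $\nu$. Define
\[
M=\{\ell_\theta:\theta\in\Theta^*\},\qquad \C=\{m(\nu):\nu(\Theta^*)=1\}.
\]
Then $\C$ is compact and is the closed convex hull of $M$. A \emph{face} of $\C$ is a nonempty convex subset $F$ which contains the endpoints of any segment in $\C$ whose interior it meets. The set $\C$ is itself a face. The \emph{two-skeleton} $\skel$ is the union of the faces of dimension at most two.

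\subsection{The $Q^*$ property}

Let $A(\epsilon)=\{\theta:\K(\theta)\geq\epsilon\}$, and let $\hat f_{nA(\epsilon)}$ be the predictive density for the prior conditioned on $A(\epsilon)$. We say that $Q^*(\epsilon)$ holds if
\begin{equation}
\liminf_n\K\big(f_0,\hat f_{nA(\epsilon)}\big)\geq\epsilon\quad\mbox{almost surely}.
\label{eq:Q}
\end{equation}
The $Q^*$ property asks for (\ref{eq:Q}) at every level. We follow \citet{MB} in using a weak inequality in $A(\epsilon)$. The level needed for the derivation of (\ref{eq:exponent}) is $\epsilon=\delta$, at which $\hat f_{nA(\delta)}=\hat f_n$.

\section{Requisite assumptions and preliminary results}
\label{sec:assumptions}

The letters $c$ and $C$ denote positive constants whose values may change. We use the following conditions, in which $\beta\in(0,2)$ is fixed.
\begin{itemize}
\item[(H1)] There is $\Lambda\in L^2(P)$ with $|\ell_\theta|\leq\Lambda$ and $|\ell_\theta-\ell_{\theta'}|\leq\Lambda\,\varrho(\theta,\theta')$. For $0<r\leq1$, the space $\Theta$ is covered by at most $\exp(Cr^{-\beta})$ balls of radius $r$.
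\item[(H2)] For $\vartheta\in\Theta^*$ and $0<r\leq1$,
\[
\pi\{\theta:\varrho(\theta,\vartheta)\leq r,\ \K(\theta)\leq\delta+r^2\}\geq\exp(-Cr^{-\beta}).
\]
\item[(H3)] For some $q\geq1$ and all $\theta$, $\K(\theta)-\delta\geq c\,\varrho(\theta,\Theta^*)^q$.
\item[(H4)] No nonzero element of the linear span of $M-M$ is almost surely integer valued.
\end{itemize}
The first two are entropy and prior mass conditions, and they permit infinite-dimensional $\Theta$. The exponent in (H3) is arbitrary. Condition (H4) excludes lattice cases such as Berk's coin tossing example.

\begin{remark}
\label{rem:parametric}
Call the model \emph{parametric} if $\Theta$ is a compact box in $\R^d$, the prior has a density bounded away from zero, and $\theta\mapsto\ell_\theta$ is Lipschitz into $L^p(P)$ for some $p>\max(d,2)$. Kolmogorov's continuity criterion then gives (H1) with $\varrho=|\cdot|^a$ for $0<a<1-d/p$. Condition (H2) holds because the set in it contains all points of $\Theta$ within a Euclidean distance of $\vartheta$ that is polynomial in $r$. If $\K$ is real analytic, (H3) is the \L ojasiewicz inequality. The same is true of finite disjoint unions of parametric models.
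\end{remark}

Let $Z_n=L_n+n\K$ be the centred log-likelihood. Write $\|\cdot\|$ for the supremum norm on $C(\Theta)$, and $\|\cdot\|_{(\alpha)}$ for its sum with the $\alpha$-H\"older seminorm.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(i)] The set $\Lim$ is almost surely equal to a non-random compact set. If $\nu\in\Lim$ and $h\in\Sigma$, then $\nu^h\in\Lim$.
\item[(ii)] Under (H1), $Z_n/\sqrt n$ satisfies the central limit theorem in $C(\Theta)$. For some $\alpha\in(0,1)$ we have $E\|Z_n\|_{(\alpha)}\leq C\sqrt n$, and almost surely $\|Z_n\|_{(\alpha)}\leq\sqrt n\log^2n$ for large $n$.
\item[(iii)] Under (H1), for each $h$ in the linear span of $\Sigma$, the rule $m(\nu)\mapsto\int h\,d\nu$, for $\nu(\Theta^*)=1$, defines a continuous affine function on $\C$.
\item[(iv)] Assume (H1) and (H2), and put $r_n=n^{-1/(2+\beta)}$. If $g\in C(\Theta)$, $\nu=\pi^{g-n\K}$ and $\vartheta\in\Theta^*$, then
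\begin{equation}
\int\{g-n(\K-\delta)\}\,d\nu\geq\inf_{\varrho(\theta,\vartheta)\leq r_n}g(\theta)-Cnr_n^2.
\label{eq:gibbs}
\end{equation}
Moreover, every element of $\Lim$ is carried by $\Theta^*$, and $n^{-1}\log I_n\to-\delta$ almost surely.
\end{enumerate}
\end{lemma}
From now on $\Lim$ denotes the non-random set in (i). Note that $nr_n^2=n^{\beta/(2+\beta)}$, and that this exponent is below $1/2$.

The next lemma is standard convex geometry. Its second part is the argument of \citet{Dubins}.

\begin{lemma}
\label{lem:convex}
Assume (H1).
\begin{enumerate}
\item[(i)] A finite-dimensional face $F$ of $\C$ is compact and is the convex hull of $F\cap M$. If $\nu(\Theta^*)=1$ and $m(\nu)\in F$, then $\ell_\theta\in F$ for all $\theta$ in the support of $\nu$.
\item[(ii)] Let $W:\C\to\R^2$ and $D:\C\to\R$ be continuous and affine. For every $y\in\C$ there is $z\in\skel$ with $W(z)=W(y)$ and $D(z)\leq D(y)$.
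\end{enumerate}
\end{lemma}

\section{General asymptotic theory of the posterior with several minimizers}
\label{sec:general}

\subsection{A bound valid for every prior}

Our first theorem uses none of (H1) -- (H4). In particular it requires no moments and no support condition.

\begin{theorem}
\label{thm:universal}
Let $\pi$ be any prior on $\Theta$.
\begin{enumerate}
\item[(a)] For every $\nu\in\Lim$, the densities $f_\theta$ with $\theta$ in the support of $\nu$ belong to one exponential family of dimension at most two.
\item[(b)] For each $\epsilon>0$, the event
\[
(\pi_n\otimes\pi_n)\{(\theta,\theta'):\|f_\theta-f_{\theta'}\|_{L^1}\geq\epsilon\}\geq\epsilon
\]
has probability $O(n^{-1/2})$. Almost surely, the set of $n$ at which it occurs has density zero.
\end{enumerate}
\end{theorem}

Thus the posterior is nearly pure at most sample sizes. The main theorem describes what happens at the others.

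\subsection{The set of limit points}

\begin{theorem}
\label{thm:main}
Assume (H1) and (H2).
\begin{enumerate}
\item[(a)] The set $m(\Lim)$ meets the relative interior of every face of $\C$ of dimension at most two.
\item[(b)] Under (H4), $m(\Lim)$ contains $\skel$.
\item[(c)] Under (H3), $m(\Lim)$ is contained in the closure of $\skel$.
\end{enumerate}
Hence, under (H1) -- (H4), almost surely
\begin{equation}
\Big\{\mbox{limit points in $L^2(P)$ of }\int\ell_\theta\,\pi_n(d\theta)\Big\}=\overline{\skel}.
\label{eq:main}
\end{equation}
\end{theorem}

When barycentres determine measures, this identifies the limit points of the posterior itself.

\begin{corollary}
\label{cor:three}
Assume (H1) -- (H4). Suppose that distinct probability measures on $M$ have distinct barycentres, as is the case if $M$ is finite and affinely independent. Then, almost surely, the limit points of the posterior distribution of $\ell_\theta$ are exactly the probability measures supported on at most three points of $M$. Consequently
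\[
\liminf_n\K(f_0,\hat f_n)=\min\K(f_0,w_1f_{\theta_1}+w_2f_{\theta_2}+w_3f_{\theta_3}),
\]
where the minimum is over $\theta_1,\theta_2,\theta_3\in\Theta^*$ and probability vectors $(w_1,w_2,w_3)$.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:main} does not use the fact that $f_\theta$ integrates to one. The theorem therefore holds for tempered and Gibbs posteriors, with $-\ell_\theta$ the loss and $\K$ the risk.
\end{remark}

\section{Characterization of the $Q^*$ property}
\label{sec:Q}

\subsection{The general criterion}

\begin{theorem}
\label{thm:Q}
Assume (H1) and (H2), and consider the following statements.
\begin{enumerate}
\item[(i)] $Q^*(\delta)$ holds.
\item[(ii)] Every limit point of the posterior is pure.
\item[(iii)] $\C$ has no face of dimension one or two.
\end{enumerate}
Statements (i) and (ii) are equivalent and imply (iii). Under (H3), all three are equivalent. If (i) fails, then $\liminf_n\K(f_0,\hat f_n)$ is almost surely a constant smaller than $\delta$. If (iii) holds, then
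\begin{equation}
W(M)\mbox{ is convex for every continuous affine }W:\C\to\R^2.
\label{eq:shadow}
\end{equation}
\end{theorem}

The proof shows that every point of $M$ is an extreme point of $\C$. By Theorem \ref{thm:main}(a), each minimizing density therefore receives nearly all the posterior mass infinitely often. So (ii) does not mean that the posterior converges. It means that the posterior moves among the minimizers without splitting.

\subsection{Regular levels in parametric models}
\label{subsec:regular}

In a parametric model with continuously differentiable $\K$, call $\epsilon$ a \emph{regular level} if $\delta<\epsilon<\min_{\partial\Theta}\K$ and $\nabla\K\neq0$ on $\{\K=\epsilon\}$. This level set is a compact $C^1$ hypersurface of prior probability zero. It has at least two points, since every ray from a minimizer meets it.

On $A(\epsilon)$ the function $\K-\epsilon$ is comparable to the Euclidean distance from the level set. A small ball centred on the level set has a fixed fraction of its volume in $A(\epsilon)$. Hence the restricted model satisfies (H1) -- (H3), with $\epsilon$ in place of $\delta$, and Theorem \ref{thm:Q} decides $Q^*(\epsilon)$.

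\begin{corollary}
\label{cor:parametric}
Let $\epsilon$ be a regular level of an identifiable parametric model of dimension $d$, correctly specified or not.
\begin{enumerate}
\item[(a)] If $d\leq2$, then $Q^*(\epsilon)$ fails.
\item[(b)] If $d\geq3$ and the model is a minimal exponential family in its natural parametrization, then $Q^*(\epsilon)$ holds.
\item[(c)] Suppose that $\theta\mapsto\ell_\theta$ is $C^2$ into $L^2(P)$, and that some $\vartheta$ with $\K(\vartheta)=\epsilon$ satisfies $e^{\ell_\vartheta}\in L^2(P)$ and $\K(f_\vartheta,f_\theta)\geq c|\theta-\vartheta|^2$ for all $\theta$. If $Q^*(\epsilon)$ holds, then $\{f_\theta:\K(\theta)=\epsilon\}$ lies in an exponential family of dimension at most $d(d+3)/2$.
\end{enumerate}
\end{corollary}
Part (c) adapts the argument behind Kuiper's bound on the codimension of a tight immersion; see \citet{Kuiper}.

\section{Specialization to the $SDE$ based $iid$ set-up}
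\label{sec:sde}

Consider the model
\begin{equation}
dX_i(t)=b_\theta(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\quad 0\leq t\leq T,
\label{eq:sde}
\end{equation}
where the $W_i$ are independent Wiener processes and each path is observed continuously. The data follow the same equation with a drift $b_0$. In \citet{MB}, $b_\theta$ is a scalar parameter times a parametrized function of the state. We take $\Theta$ to be a compact box and the prior to have a density bounded away from zero, and we assume the following.
\begin{itemize}
\item[(H5)] The functions $\sigma>0$ and $b_0$ are $C^1$, and $b_\theta(x)$ and $\partial_xb_\theta(x)$ are jointly continuous. For $b=b_0$ and for every $b=b_\theta$, we have $|b|+\sigma+|b|/\sigma\leq C(1+|x|)$. Also $|b_\theta-b_{\theta'}|/\sigma\leq C|\theta-\theta'|(1+|x|)$.
\end{itemize}

\subsection{Verification of (H1), (H2) and (H4)}

The equations have unique non-exploding solutions, and $\sup_t|X(t)|$ has moments of all orders. Their laws are equivalent, and have full support in the space of continuous paths starting at $x_0$. By Girsanov's theorem, under $P$,
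\[
\ell_\theta=\int_0^T\frac{b_\theta-b_0}{\sigma}(X(t))\,dW(t)-\frac12\int_0^T\frac{(b_\theta-b_0)^2}{\sigma^2}(X(t))\,dt.
\]
The Burkholder--Davis--Gundy inequality shows that $\theta\mapsto\ell_\theta$ is Lipschitz into every $L^p(P)$. Remark \ref{rem:parametric} gives (H1) and (H2).

By It\^o's formula, $\ell_\theta$ equals, up to a term free of $\theta$,
\begin{equation}
G_\theta(X(T))-\frac12\int_0^Tv_\theta(X(t))\,dt,\qquad
G_\theta(x)=\int_{x_0}^x\frac{b_\theta}{\sigma^2},\qquad
v_\theta=\sigma^2G_\theta''+\frac{b_\theta^2}{\sigma^2}.
\label{eq:pathwise}
\end{equation}
An element of the span of $M-M$ is thus a continuous function on a connected path space, and it has mean zero. If it is almost surely integer valued, it is constant and hence zero. This is (H4).

\subsection{A projection of $M$ into a parabola}

Suppose that $m(\nu)=m(\nu')$ for two probability measures on $\Theta^*$. Put $\mu=\nu-\nu'$, $G=\int G_\theta\,d\mu$ and $v=\int v_\theta\,d\mu$. By (\ref{eq:pathwise}), continuity and full support,
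\[
G(\omega(T))=\frac12\int_0^Tv(\omega(t))\,dt
\]
for every continuous path $\omega$ from $x_0$. Take paths that move quickly to $x$, wait there, and move quickly to $x'$ just before time $T$. In the limit $G(x')=Tv(x)/2$ for all $x$ and $x'$. The choice $x'=x_0$ gives $v=0$, and then $G=0$. It follows that $\int b_\theta\,d\mu=0$ and $\int b_\theta^2\,d\mu=0$ everywhere.

For each $x$, therefore, the map
\[
m(\nu)\longmapsto\Big(\int b_\theta(x)\,\nu(d\theta),\ \int b_\theta(x)^2\,\nu(d\theta)\Big)
\]
is well defined and affine on $\C$. It is continuous because $m$ is a quotient map between compact spaces. It sends $M$ into the parabola $\{(s,s^2):s\in\R\}$, whose only nonempty convex subsets are points. If $Q^*(\delta)$ holds, (\ref{eq:shadow}) forces $b_\theta(x)$ to be constant on $\Theta^*$. Conversely, if all minimizers have the same drift, every measure on $\Theta^*$ is pure, and $Q^*(\delta)$ holds by Theorem \ref{thm:Q}. The same argument applies to the restricted model at a regular level. We have proved the following.

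\begin{theorem}
\label{thm:sde}
In the model (\ref{eq:sde}) under (H5), $Q^*(\delta)$ holds if and only if all minimizers of $\K$ have the same drift function. If the parametrization is identifiable, $Q^*(\epsilon)$ fails at every regular level, whatever the number of parameters. If (H3) holds, in particular if $\K$ is real analytic, then (\ref{eq:main}) holds.
\end{theorem}

\section{Illustrations}
\label{sec:examples}

\subsection{Drift selection}

Let the truth be Brownian motion from $0$, and take the drifts $\xi\cos(x+\phi)$ with $1\leq\xi\leq2$ and $|\phi|\leq2$. Then
\[
\K(\xi,\phi)=\frac{\xi^2}{4}\int_0^T(1+e^{-2t}\cos2\phi)\,dt,
\]
and the minimizing drifts are $\pm\sin x$. The model satisfies the hypotheses of \citet{MB}, but $Q^*(\delta)$ fails by Theorem \ref{thm:sde}.

\subsection{Covariate selection}

Let each individual have $p\geq2$ observed covariates $z_1,\ldots,z_p$. Suppose that these are $iid$ bounded, continuous, centred processes, independent of $W$, with $\tau=E\int_0^Tz_1^2\,dt>0$. The truth is $dX=\sum_lz_l(t)\,dt+dW$. Model $l$ has drift $\xi z_l(t)$ with $\xi$ uniform on $[0,2]$, and each model has positive prior probability.

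Here $\K(l,\xi)=\tau\{(\xi-1)^2+p-1\}/2$, so the $p$ models are tied and (H1) -- (H3) hold. Let $a\neq0$ satisfy $\sum_la_l=0$. Given the covariates, $\sum_la_l\ell_{(l,1)}$ is Gaussian with variance $\int(\sum_la_lz_l)^2dt$, which is positive with positive probability. This gives both affine independence and (H4).

By Corollary \ref{cor:three}, the limit points of the vector of posterior model probabilities are exactly the probability vectors with at most three nonzero entries. The posterior does not involve the law of the covariates. By Fubini's theorem, the conclusion also holds in the non-$iid$ set-up with fixed covariates, for almost every realization of them.

\subsection{Deterministic covariates}

Let $\sigma=1$ and let the drift be $\sum_{l=1}^p\xi_lg_l(t)$, with $g_1,\ldots,g_p$ orthonormal in $L^2[0,T]$. This is the normal location model. Let the true drift be zero. For the uniform prior on $1\leq|\xi|\leq2$, the set $\C$ is a $p$-dimensional ball, so $Q^*(\delta)$ holds exactly when $p\geq3$.

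Next identify $\xi$ with a real symmetric or complex Hermitian matrix of order at least two, and put the uniform prior on the orthogonal projections of rank one. Now $\C$ is the set of positive semidefinite matrices of trace one. Its smallest faces other than points have dimension two in the real case and three in the complex case, in agreement with the count of \citet{vNW} for eigenvalue crossings. The posterior therefore splits infinitely often in the real model, and is asymptotically pure in the complex one.

\section{Summary and conclusion}
\label{sec:conclusion}

Berk's theorem places a misspecified posterior on the set of Kullback-Leibler minimizers. We have shown that its motion there is governed by the faces of dimension at most two of the hull of the minimizing log-likelihoods. This describes posterior model probabilities among tied models, and it shows that the $Q^*$ property is a restrictive geometric condition. Exponential limits for Bayes factors survive its failure by Lemma \ref{lem:basic}(iv), which is consistent with the density zero statement of Theorem \ref{thm:universal}(b).

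Theorem \ref{thm:main} identifies barycentres. On a two-dimensional face other than a triangle, several measures share a barycentre, and we have not determined which of them occur. Nor have we treated dependent observations or arbitrary deterministic covariate sequences.

\newpage
\renewcommand\thesection{S-\arabic{section}}
\setcounter{section}{0}
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:convex}}

\paragraph{Lemma \ref{lem:basic}(i).}
Fix a countable base of the compact space of probability measures on $\Theta$. For each basic set $O$, the event that $\pi_n\in O$ infinitely often is invariant under finite permutations of the data. It has probability zero or one by the Hewitt--Savage law, and these events determine $\Lim$.

Let $\nu\in\Lim$ and $h\in\Sigma$, with neighbourhoods $O$ and $O'$. Given the past, $Y_{n+1}\in O'$ has a fixed positive probability. By the conditional Borel--Cantelli lemma, $\pi_n\in O$ and $Y_{n+1}\in O'$ occur together infinitely often. Since $(\nu,h)\mapsto\nu^h$ is continuous, $\nu^h\in\Lim$.

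\paragraph{Lemma \ref{lem:basic}(ii).}
The theorem of \citet{JM} gives the central limit theorem for a random Lipschitz function with square integrable Lipschitz constant on a space with finite entropy integral. It applies under (H1).

Given the data, the Rademacher symmetrization of $Z_n$ is sub-Gaussian for the metric $(\sum_i\Lambda(X_i)^2)^{1/2}\varrho$. Symmetrization and Dudley's entropy bound \citep[Lemma 2.3.1 and Corollary 2.2.8]{VW} give
\[
E\sup_{\varrho(\theta,\theta')\leq r}|Z_n(\theta)-Z_n(\theta')|\leq C\sqrt n\,r^{1-\beta/2}.
\]
Summing over dyadic $r$ yields $E\|Z_n\|_{(\alpha)}\leq C\sqrt n$ for $0<\alpha<1-\beta/2$. The sequence $\|Z_n\|_{(\alpha)}$ is a submartingale. By Doob's inequality, it exceeds $\sqrt n\log^2n$ somewhere in $[2^k,2^{k+1}]$ with probability $O(k^{-2})$. These probabilities are summable.

\paragraph{Lemma \ref{lem:basic}(iii).}
If $m(\nu)=m(\nu')$, then $\int Y_1\,d(\nu-\nu')=0$ almost surely. Hence $\int h\,d(\nu-\nu')=0$ for all $h\in\Sigma$, and so on the span of $\Sigma$. The function is therefore well defined and affine. It is continuous because $m$ is a quotient map.

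\paragraph{Lemma \ref{lem:basic}(iv).}
Put $\Phi=g-n(\K-\delta)$. Since the divergence of $\nu$ from $\pi$ is nonnegative, $\int\Phi\,d\nu\geq\log\int e^\Phi d\pi$. Restrict the last integral to the set in (H2) with $r=r_n$. As $r_n^{-\beta}=nr_n^2$, we obtain (\ref{eq:gibbs}). For $g=Z_n$ the same bounds show that $n\int(\K-\delta)\,d\pi_n$ and $|\log I_n+n\delta|$ are at most $2\|Z_n\|+Cnr_n^2$. This is $o(n)$ almost surely.

\paragraph{Lemma \ref{lem:convex}.}
We use Milman's theorem: the extreme points of the closed convex hull of a compact subset of a Banach space belong to that subset.

(i) A finite-dimensional face $F$ is the intersection of $\C$ with the affine hull of $F$, so it is compact. It is the convex hull of its extreme points. These are extreme in $\C$, and hence lie in $M$. If $m(\nu)\in F$, the face property gives $m(\nu(\cdot\,|\,U))\in F$ whenever $\nu(U)>0$. Now let $U$ shrink to a point of the support of $\nu$.

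(ii) The function $D$ attains its minimum over the compact convex set $\{z\in\C:W(z)=W(y)\}$ at an extreme point $z$ of that set. Consider the linear space
\[
T_z=\{e:z\pm te\in\C\mbox{ for some }t>0\}.
\]
The smallest face containing $z$ is $\C\cap(z+T_z)$. If $\dim T_z\geq3$, there is $e\neq0$ with $z\pm e\in\C$ and $W(z\pm e)=W(z)$, contrary to the choice of $z$. So $z\in\skel$.

\section{Reduction to a lattice walk}
\label{sec:stacks}

Call $(\vartheta_0,\ldots,\vartheta_j)\in\Theta^{j+1}$ \emph{free} if no nontrivial linear combination of the differences $\ell_{\vartheta_i}-\ell_{\vartheta_0}$, $1\leq i\leq j$, is almost surely constant. For points of $\Theta^*$ the differences have mean zero, so this is the same as affine independence of the $\ell_{\vartheta_i}$.

Fix a free tuple, and for $h\in C(\Theta)$ put
\[
Vh=\big(h(\vartheta_i)-h(\vartheta_0)\big)_{i=1}^j.
\]
The set $V\Sigma$ lies in no affine hyperplane. Hence there are $h_0,\ldots,h_j\in\Sigma$ for which the matrix $A$ with columns $Vh_a-Vh_0$, $1\leq a\leq j$, is invertible. Choose $\eta>0$ with
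\begin{equation}
|At|_\infty\geq5\eta|t|_1\qquad(t\in\R^j).
\label{eq:A}
\end{equation}
By continuity and inner regularity, there are open sets $U_i\ni\vartheta_i$ and disjoint compact sets $B_0,\ldots,B_j\subset\Sigma$ such that $p_a=P(Y_1\in B_a)>0$ and
\begin{equation}
|h(\theta)-h_a(\vartheta_i)|\leq\eta\qquad(h\in B_a,\ \theta\in U_i).
\label{eq:classes}
\end{equation}
Let $B_*$ be the rest of $\Sigma$, with probability $p_*$. If $p_*=0$, this class is never used.

We realize $(Y_n)$ as follows. For each $a\in\{0,\ldots,j,*\}$, draw an infinite $iid$ stack from the law of $Y_1$ given $Y_1\in B_a$. Independently, draw $iid$ labels with probabilities $p=(p_a)$. At each time, take the first unused element from the stack named by the label. The resulting sequence is $iid$ with the law of $Y_1$.

Let $S_a(k)$ be the sum of the first $k$ elements of stack $a$, and let $N(n)$ be the vector of label counts at time $n$. Then
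\[
L_n=L(N(n)),\qquad\mbox{where }L(N)=\sum_aS_a(N_a).
\]
The walk $N(n)$ is independent of the random function $L(\cdot)$.

A \emph{fibre} is the set of count vectors with given values of $N_*$ and of $N_0+\cdots+N_j$. Given its fibre, $N(n)$ is multinomial with $j+1$ cells. Stirling's formula gives the following two facts.
\begin{itemize}
\item[(M1)] If a non-random set $\mathcal A$ has at most $k$ points in each fibre, then $P(N(n)\in\mathcal A)\leq Ckn^{-j/2}$. Indeed, multinomial probabilities with $r$ trials are at most $C(1+r)^{-j/2}$, and here $r$ is binomial with mean proportional to $n$.
\item[(M2)] For each $R$ there is $c>0$ with the following property. If $n$ is large, $N$ has total $n$ and $|N-np|\leq R\sqrt n$, then the conditional probability of $N(n)=N$, given that $N(n)$ lies in the fibre of $N$, is at least $cn^{-j/2}$.
\end{itemize}

\begin{lemma}
\label{lem:anti}
Let $\Psi_0,\ldots,\Psi_j:C(\Theta)\to\R$ satisfy
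\[
\inf_{U_i}h\leq\Psi_i(g+h)-\Psi_i(g)\leq\sup_{U_i}h\qquad(g,h\in C(\Theta)),
\]
and put $\Delta(g)=(\Psi_i(g)-\Psi_0(g))_{i=1}^j$. Then, for all $s\geq0$ and $n\geq1$,
\[
P\big(|\Delta(L_n)|_\infty\leq s\big)\leq C(1+s)^jn^{-j/2}.
\]
\end{lemma}
\begin{proof}
Fix the stacks. Let $N$ and $N'$ lie in one fibre, and put $t=(N'_a-N_a)_{a=1}^j$. The function $L(N')-L(N)$ is a signed sum of at most $2|t|_1$ stack elements. By (\ref{eq:classes}), on $U_i$ it is within $2\eta|t|_1$ of the constant $\sum_at_a(h_a-h_0)(\vartheta_i)$. Thus each coordinate of $\Delta(L(N'))-\Delta(L(N))$ is within $4\eta|t|_1$ of the corresponding coordinate of $At$. By (\ref{eq:A}),
\[
|\Delta(L(N'))-\Delta(L(N))|_\infty\geq\eta|t|_1.
\]
So each fibre has at most $C(1+s)^j$ points with $|\Delta(L(N))|_\infty\leq s$, where $C$ does not depend on the stacks. Apply (M1).
\end{proof}

\section{Proof of Theorem \ref{thm:universal}}

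We apply Lemma \ref{lem:anti} with $\Psi_i(g)=\log\int_{U_i}e^g\,d\pi$. The coordinates of $\Delta(L_n)$ are then $\log\{\pi_n(U_i)/\pi_n(U_0)\}$. Boxes $U_0\times\cdots\times U_j$ in which some $\pi(U_i)=0$ may be ignored, since that $U_i$ never has posterior mass.

(a) By the Lindel\"of property, countably many of the boxes from Section \ref{sec:stacks} cover all free quadruples. For each box the bound with $j=3$ is summable in $n$. Hence $|\Delta(L_n)|_\infty\to\infty$, and $\min_i\pi_n(U_i)\to0$ almost surely. By the portmanteau theorem, no $\nu\in\Lim$ charges all four sets $U_i$. So the support of $\nu$ contains no free quadruple. For a fixed $\vartheta$ in the support, the functions $\ell_\theta-\ell_\vartheta$ with $\theta$ in the support therefore span a space of dimension at most two modulo constants. This is the assertion.

(b) The set of pairs in the statement is compact by Scheff\'e's lemma. Each of its pairs is free, since two densities with constant ratio are equal. Cover it by finitely many boxes, say $k$. On the event in question, one box has $\pi_n(U_0)\pi_n(U_1)\geq\epsilon/k$, and then $|\Delta(L_n)|\leq\log(k/\epsilon)$. Lemma \ref{lem:anti} with $j=1$ gives the probability bound. It follows that the sum of $1/n$ over the times at which the event occurs is almost surely finite. By Kronecker's lemma these times have density zero.

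\section{Proof of Theorem \ref{thm:main}(a) and (b)}

Fix a face $F$ of dimension $j\leq2$ and a point $y$ in its relative interior. By Lemma \ref{lem:convex}(i), there is a free tuple $(\vartheta_0,\ldots,\vartheta_j)$ in $\Theta^*$ whose log-likelihoods lie in $F$ and span its affine hull. We use the construction of Section \ref{sec:stacks} for this tuple. When $j=0$, the map $W$ and the vector $t$ below are absent.

Define the bounded linear map $W:L^2(P)\to\R^j$ by
\[
(Wz)_a=E\{z(X_1)\,|\,Y_1\in B_a\}-E\{z(X_1)\,|\,Y_1\in B_0\}.
\]
By (\ref{eq:classes}), $(W(\ell_{\vartheta_i}-\ell_{\vartheta_0}))_a$ is within $4\eta$ of $A_{ia}$. By (\ref{eq:A}), these numbers form an invertible matrix. Hence $W$ is injective on $F$.

Let $\mathcal H$ be the set of linear combinations of four elements of $B_0\cup\cdots\cup B_j$ with coefficients in $[-1,1]$. It is a compact subset of the span of $\Sigma$. Fix $\epsilon>0$, and call a count vector $N$ \emph{good} if
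\[
\big\|m\big(\pi^{L(N)+h}\big)-y\big\|_2\leq2\epsilon\quad\mbox{for some }h\in\mathcal H.
\]
Steps 1 to 3 show that $N(n)$ is almost surely good infinitely often. Note that $\mathcal H$ does not depend on $\epsilon$.

\paragraph{Step 1: a functional that locates $y$.}
Since $F$ is a face on which $W$ is injective, $y$ is an extreme point of $\C_y=\{z\in\C:Wz=Wy\}$. By Milman's theorem, $y$ is outside the closed convex hull of $\{z\in\C_y:\|z-y\|_2\geq\epsilon\}$. So there is $u\in L^2(P)$ with $\langle u,z-y\rangle\leq-2$ on that set. All elements of $\C$ have mean $-\delta$, so we may take $Eu=0$.

The function $|W(z-y)|$ has no zero on the compact set
\[
\{z\in\C:\|z-y\|_2\geq\epsilon,\ \langle u,z-y\rangle\geq-1\}.
\]
Hence, for a large enough $\lambda>0$,
\begin{equation}
J(z):=\langle u,z-y\rangle-\lambda|W(z-y)|^2\leq-1
\qquad(z\in\C,\ \|z-y\|_2\geq\epsilon).
\label{eq:J}
\end{equation}
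Put $R=\lambda\sup_{\theta\in\Theta}|W(\ell_\theta-y)|$. For $t\in\R^j$ with $|t|\leq R$, let
\[
g_t(\theta)=\langle u,\ell_\theta\rangle+t\cdot W\ell_\theta.
\]
These functions are uniformly bounded and equicontinuous on $\Theta$.

\paragraph{Step 2: the fibre of $N(n)$ contains a good point with probability bounded below.}
Extend each $S_a$ to real arguments by linear interpolation. Let $N^t$ be obtained from $N(n)$ by adding $\sqrt n\,t_a$ to coordinate $a$ for $1\leq a\leq j$, and subtracting $\sqrt n\sum_at_a$ from coordinate $0$. Let $\Omega_n$ be the event that
\begin{gather}
\|n^{-1/2}Z_n-g_0\|<\tfrac1{10},\label{eq:O1}\\
|N(n)-np|\leq R_1\sqrt n,\label{eq:O2}\\
\sup_{|t|\leq R}\big\|n^{-1/2}\{L(N^t)-L_n\}-(g_t-g_0)\big\|\leq\tfrac1{10}.\label{eq:O3}
\end{gather}
We claim that $\liminf_nP(\Omega_n)>0$ for a suitable $R_1$.

The support of a centred Gaussian measure on $C(\Theta)$ is the intersection of the kernels of the continuous linear functionals of variance zero \citep[Section 3.6]{Bogachev}. If a signed measure $\mu$ has variance zero under the limit law of $Z_n/\sqrt n$, then $\int Y_1\,d\mu$ is almost surely constant. Since $Eu=0$, this gives $\int g_0\,d\mu=0$. So $g_0$ lies in the support, and the probability of (\ref{eq:O1}) has a positive lower limit.

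Choose $R_1$ so that (\ref{eq:O2}) fails with probability less than half of this limit. On (\ref{eq:O2}), $N^t$ has nonnegative coordinates for large $n$. Given $N(n)$, the difference $L(N^t)-L_n$ consists of interpolated partial sums of $O(\sqrt n)$ $iid$ stack elements, and its mean is $\sqrt n(g_t-g_0)$. By the strong law of large numbers in $C(\Theta)$, the conditional probability of (\ref{eq:O3}) tends to one, uniformly on (\ref{eq:O2}). This proves the claim.

Work now on $\Omega_n$. Put $\nu_t=\pi^{L(N^t)}$ and $m_t=m(\nu_t)$. The function $g=L(N^t)+n\K$ satisfies $\|g-\sqrt n\,g_t\|\leq\sqrt n/5$. Since $y\in\C$, we have $\max_{\Theta^*}g_t\geq\langle u,y\rangle+t\cdot Wy$. Apply (\ref{eq:gibbs}) at a maximizer of $g_t$ on $\Theta^*$, and divide by $\sqrt n$. This gives
\begin{equation}
\langle u,m_t-y\rangle+t\cdot W(m_t-y)-\sqrt n\int(\K-\delta)\,d\nu_t\geq-\tfrac25-o(1),
\label{eq:near}
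\end{equation}
where the $o(1)$ is non-random and uniform in $t$. In particular $\int(\K-\delta)\,d\nu_t\leq Cn^{-1/2}$. By compactness, the distance from $m_t$ to $\C$ tends to zero uniformly.

The map $t\mapsto-\lambda W(m_t-y)$ is continuous, and it sends the ball $|t|\leq R$ into itself. By Brouwer's theorem it has a fixed point $t$. At this point (\ref{eq:near}) gives $J(m_t)\geq-1/2$ for large $n$. The point of $\C$ nearest to $m_t$ then has $J>-1$, so (\ref{eq:J}) yields $\|m_t-y\|_2\leq2\epsilon$.

Round coordinates $1,\ldots,j$ of $N^t$ down, and adjust coordinate $0$ to preserve the total. This gives a count vector $N$ in the fibre of $N(n)$ with $L(N^t)-L(N)\in\mathcal H$. So $N$ is good, and $|N-np|\leq R_2\sqrt n$ for a constant $R_2$.

\paragraph{Step 3: the walk visits good points.}
In each fibre, with total $n$ say, select the lexicographically first good point satisfying $|N-np|\leq R_2\sqrt n$, if there is one. The set $\mathcal A$ of selected points depends only on the stacks. Let $E_n=\{N(n)\in\mathcal A\}$.

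Conditioning on the stacks and on the fibre of $N(n)$, we obtain from (M2) and Step 2 that $P(E_n)\geq cn^{-j/2}$ for large $n$. Every translate of $\mathcal A$ has at most one point in each fibre. Conditioning on the stacks, and using (M1) and the independent increments of the walk, we obtain
\[
P(E_n)\leq Cn^{-j/2},\qquad P(E_n\cap E_{n+k})\leq Cn^{-j/2}k^{-j/2}\quad(n,k\geq1).
\]
The lemma of \citet{KS} states that if $\sum_nP(E_n)=\infty$, then
\[
P(E_n\mbox{ infinitely often})\geq\limsup_{r\to\infty}\frac{\{\sum_{n\leq r}P(E_n)\}^2}{\sum_{n,n'\leq r}P(E_n\cap E_{n'})}.
\]
The series diverges because $j\leq2$, and our bounds make the right side positive. Whether $N(n)$ is good depends only on $L_n$. By the Hewitt--Savage law, $N(n)$ is good infinitely often with probability one.

\paragraph{Step 4: proof of (a).}
Let $\epsilon\to0$ along a sequence. Since $\mathcal H$ is compact and fixed, there are $\nu\in\Lim$ and $h\in\mathcal H$ with
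\begin{equation}
m(\nu^h)=y.
\label{eq:tilt}
\end{equation}
By Lemmas \ref{lem:basic}(iv) and \ref{lem:convex}(i), $\nu^h$ is carried by $\Theta_F=\{\theta\in\Theta^*:\ell_\theta\in F\}$, and hence so is $\nu$. As $h$ is bounded, $\nu\geq c\nu^h$ for some $c\in(0,1)$. Therefore $m(\nu)=cy+(1-c)y'$ with $y'\in F$. This point is in the relative interior of $F$. Since $\Lim$ is non-random, the conclusion holds for all faces simultaneously.

\paragraph{Step 5: proof of (b).}
By Lemma \ref{lem:basic}(iii), any $g$ in the span of $\Sigma$ is an affine function of $\ell_\theta$ on $\Theta_F$. Hence $\nu^g$ depends on $g$ only through $Vg$, and it does so continuously.

The vector $VY_1\in\R^j$ is centred and square integrable, and $j\leq2$. By \citet{CF}, the random walk with these steps is recurrent, and the closure of the set of finite sums of points of its step support is a subgroup of $\R^j$. A proper closed subgroup lies in $\{x:a\cdot x\in\mathbb Z\}$ for some $a\neq0$, which (H4) excludes. So there are finite sums $g_k$ of elements of $\Sigma$ with $Vg_k\to Vh$.

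By Lemma \ref{lem:basic}(i), each $\nu^{g_k}$ belongs to $\Lim$. Therefore $\nu^h\in\Lim$, and (\ref{eq:tilt}) gives $y\in m(\Lim)$. Every point of $\skel$ is in the relative interior of a face of dimension at most two, so (b) follows.

\section{Proof of Theorem \ref{thm:main}(c)}

On $\Theta^*$ define the gap
\[
D_n=\max_{\Theta^*}L_n-L_n=\max_{\Theta^*}Z_n-Z_n.
\]
By Lemma \ref{lem:basic}(iii), we may also regard $D_n$ as a continuous affine function on $\C$. Put $s_n=\sqrt n/\log^2n$, and let $\Gamma_n=\{\theta\in\Theta^*:D_n(\theta)\leq s_n\}$. This set is nonempty and compact.

\paragraph{Step 1: the sets $\Gamma_n$ are asymptotically planar.}
For a free quadruple in $\Theta^*$, apply Lemma \ref{lem:anti} with $\Psi_i(g)=\sup_{U_i\cap\Theta^*}g$, and write $\Delta_n=\Delta(L_n)=\Delta(Z_n)$. We use the occupation time argument of \citet{DE}.

Fix a large integer $r$ and put $s=s_{2r}$. Let $\tau$ be the first $n\in[r,2r]$ with $|\Delta_n|_\infty\leq s$, and $\tau=\infty$ if there is none. We have $|\Delta_{n+k}-\Delta_n|_\infty\leq2\|Z_{n+k}-Z_n\|$ and $E\|Z_k\|\leq C\sqrt k$. So there is $c>0$ such that, for each $0\leq k\leq cs^2$, the event $|\Delta_{\tau+k}|_\infty\leq3s$ has conditional probability at least $1/2$ given $\tau<\infty$. Hence
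\[
\tfrac12cs^2\,P(\tau<\infty)\leq\sum_{n=r}^{3r}P(|\Delta_n|_\infty\leq3s)\leq Cs^3r^{-1/2}.
\]
Thus $P(\tau<\infty)\leq C/\log^2r$, which is summable over dyadic $r$. Almost surely, $|\Delta_n|_\infty>s_n$ for large $n$, and then $\Gamma_n$ does not meet all four sets $U_i$.

Countably many of these open boxes cover the free quadruples in $\Theta^*$. Almost surely, therefore, no Hausdorff limit $\Gamma$ of a subsequence of $(\Gamma_n)$ contains a free quadruple. For every such limit, $\{\ell_\theta:\theta\in\Gamma\}$ lies in an affine subspace of dimension at most two.

\paragraph{Step 2: the posterior mean gap is $o(s_n)$.}
Let $\bar\theta$ be a Borel choice of a point of $\Theta^*$ nearest to $\theta$. Put $y_n=\int\ell_{\bar\theta}\,\pi_n(d\theta)\in\C$. By Lemma \ref{lem:basic}(iv), $y_n-m(\pi_n)\to0$.

Let $H_n=\sqrt n\log^2n$. By Lemma \ref{lem:basic}(ii) and (H3), for large $n$ and all $\theta$,
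\begin{align*}
Z_n(\theta)-n\{\K(\theta)-\delta\}
&\leq Z_n(\bar\theta)+\sup_{x\geq0}(H_nx^\alpha-cnx^q)\\
&\leq Z_n(\bar\theta)+H_n\{H_n/(cn)\}^{\alpha/(q-\alpha)}.
\end{align*}
Integrate against $\pi_n$, and apply (\ref{eq:gibbs}) with $g=Z_n$ at a maximizer of $Z_n$ on $\Theta^*$. The result is
\[
D_n(y_n)\leq H_nr_n^\alpha+Cnr_n^2+H_n\{H_n/(cn)\}^{\alpha/(q-\alpha)}.
\]
Each term is $O(n^{1/2-\gamma})$ for some $\gamma>0$. So $D_n(y_n)=o(s_n)$ almost surely.

\paragraph{Step 3: conclusion.}
Fix a sample path on which Steps 1 and 2 hold, and suppose that $m(\pi_n)\to y$ along a subsequence. Passing to a further subsequence, we may assume that $\Gamma_n\to\Gamma$. Let $\Pi\subset L^2(P)$ be an affine subspace of dimension at most two containing $\{\ell_\theta:\theta\in\Gamma\}$, and let $W$ be the orthogonal projection onto $\Pi$. Lemma \ref{lem:convex}(ii) gives $z_n\in\skel$ with
\[
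W(z_n)=W(y_n),\qquad D_n(z_n)\leq D_n(y_n)=o(s_n).
\]
By Markov's inequality, any probability measure on $\Theta^*$ with barycentre $y_n$ or $z_n$ gives mass $1-o(1)$ to $\Gamma_n$. Both $y_n$ and $z_n$ are therefore at distance $o(1)$ from $\Pi$. They have the same projection, so $z_n-y_n\to0$. Thus $z_n\to y$, which proves (c). Since $m(\Lim)$ is closed, (b) and (c) give (\ref{eq:main}).

\section{Proofs of Corollary \ref{cor:three}, Theorem \ref{thm:Q} and Corollary \ref{cor:parametric}}

By dominated convergence, $\K(f_0,f_\nu)=-E\log\int e^{\ell_\theta}\nu(d\theta)$ is continuous in $\nu$. Hence, almost surely,
\begin{equation}
\liminf_n\K(f_0,\hat f_n)=\min_{\nu\in\Lim}\K(f_0,f_\nu).
\label{eq:liminf}
\end{equation}

\paragraph{Corollary \ref{cor:three}.}
The barycentre map is an affine homeomorphism from the probability measures on $M$ onto $\C$. A measure supported on $k\leq3$ points lies in a face of dimension $k-1$. A measure with at least four support points can be cut into four disjoint pieces of positive mass. Their weights can be varied in three independent directions, so the measure lies in no face of dimension at most two. The measures with at most three support points form a closed set. Now apply (\ref{eq:main}) and (\ref{eq:liminf}).

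\paragraph{Theorem \ref{thm:Q}.}
Let $\nu(\Theta^*)=1$. By Jensen's inequality,
\begin{equation}
m(\nu)\leq\log\int e^{\ell_\theta}\,\nu(d\theta),
\label{eq:jensen}
\end{equation}
with equality $P$-almost surely if and only if $\nu$ is pure. Taking expectations gives $\K(f_0,f_\nu)\leq\delta$, with equality exactly for pure $\nu$. By (\ref{eq:liminf}), this proves the equivalence of (i) and (ii), and the statement about the lower limit.

Exponentiating (\ref{eq:jensen}) gives $Ee^{m(\nu)}\leq1$, again with equality exactly for pure $\nu$. Since $Ee^{\ell_\theta}=1$, it follows that $m(\nu)\in M$ if and only if $\nu$ is pure. In particular, $M$ is precisely the set of extreme points of $\C$.

If $\C$ has a face of dimension one or two, Theorem \ref{thm:main}(a) gives $\nu\in\Lim$ whose barycentre is not extreme, so (ii) fails. If $\C$ has no such face, then $\skel=M$, which is closed. Under (H3), Theorem \ref{thm:main}(c) then gives (ii). Finally, when $\skel=M$, Lemma \ref{lem:convex}(ii) gives $W(M)=W(\C)$, which is convex.

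\paragraph{Corollary \ref{cor:parametric}.}
Here $M$ and $\C$ refer to the restricted model, so that $M=\{\ell_\theta:\K(\theta)=\epsilon\}$. This set has at least two points.

(a) If $M$ is collinear, then $\C$ is itself a face of dimension one. Otherwise, let $W$ be the projection onto the plane through three non-collinear points of $M$. If $Q^*(\epsilon)$ held, $W(M)$ would contain a triangle, by (\ref{eq:shadow}). But $W(M)$ is a Lipschitz image of a compact $C^1$ manifold of dimension at most one, so it has zero area.

(b) Let $S$ be the sufficient statistic. On the level set, $\ell_\theta-\ell_{\theta'}=(\theta-\theta')\cdot(S-ES)$. The components of $S-ES$ are linearly independent by minimality. So $\C$ is affinely isomorphic to $\{\K\leq\epsilon\}$. Since $\K$ is strictly convex, the faces of this set are points and the whole set, which has dimension $d\geq3$. Theorem \ref{thm:Q} applies.

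(c) Let $\psi\in L^2(P)$ be orthogonal to the first and second partial derivatives of $\ell_\theta$ at $\vartheta$. Put
\[
W(z)=\big(\langle e^{\ell_\vartheta},\ell_\vartheta-z\rangle,\ \langle\psi,z-\ell_\vartheta\rangle\big).
\]
The first coordinate of $W(\ell_\theta)$ is $\K(f_\vartheta,f_\theta)\geq c|\theta-\vartheta|^2$, and the second is $o(|\theta-\vartheta|^2)$. So the ratio of the second coordinate to the first tends to zero as one approaches the origin within $W(M)$.

By (\ref{eq:shadow}), $W(M)$ contains the segment from the origin to each of its points, and the ratio is constant along such a segment. Hence the second coordinate vanishes on $M$. As $\psi$ was arbitrary, $M-\ell_\vartheta$ lies in the span of the $d(d+3)/2$ derivatives.

\end{document}
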